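# Conditions for the Near-Optimality of Linear Estimates of a Distribution Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convex sets $K$ for which linear estimates are minimax up to a constant factor, uniformly over all sample sizes and all classes of densities that are affine images of $K$. For mean-square loss and densities bounded above and below, the condition is that the finite-dimensional images of $K$ have bounded volume ratio with respect to their circumscribed ellipsoids. Projection estimates then suffice, and the Kolmogorov widths give the order of the minimax risk. Without the lower bound on the densities the condition changes. For each $L_q$ loss with $1\le q\le2$, including total variation, and for $K$ compact or a ball, it is that $K$ lie between two concentric balls of a normed space of type 2.

---

Chentsov ⁽¹⁾ bounded the error of the projection estimate of a density by the Kolmogorov widths of the class $\Pi$ of possible densities. He bounded the error of every other estimate from below by the radii of spheres inscribed in $\Pi$. When widths and radii agree, the projection estimate is optimal up to a constant factor. They need not agree: for the cube $[-1,1]^{2n}$ the $n$-dimensional width is of order $\sqrt n$, while the largest $n$-dimensional inscribed sphere has radius $\sqrt2$.

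A class of densities is usually given as an affine image of a standard convex set $K$, for example as the image of a ball under an integral operator. This paper gives necessary and sufficient conditions on $K$ for linear estimates to be optimal up to one constant factor on all such images. The sufficient conditions apply to each class separately. Necessity refers to the whole family of images.

In Gaussian models several sufficient conditions are known. Donoho, Liu and MacGibbon ⁽²⁾ obtained a constant factor for quadratically convex sets that are symmetric in each coordinate, and showed that it fails for $\ell_t$-bodies with $t<2$. Without coordinate symmetry, logarithmic factors were obtained for symmetric polytopes ⁽³⁾ and for ellitopes and spectratopes ⁽⁴⁾. Neykov (⁽⁵⁾, Remark 2.3) left open whether, for bodies of type 2, projection is optimal up to a factor depending only on the type constant. Corollary 3 below shows that it is. For convex classes of densities bounded above and below, the minimax risk is known in terms of local entropy ⁽⁶⁾, but the estimate attaining it is nonlinear.

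Let $\xi_1,\dots,\xi_N$ be independent observations with density $p$ relative to a $\sigma$-finite measure $\mu$ on $X$. Fix a weight $r>0$ and $1\le q\le 2$, and put $\|f\|=(\int|f|^q r\,d\mu)^{1/q}$. Let $p$ belong to a convex set $\Pi$ of densities of finite norm, containing more than one point. An estimate is *linear* if
$$\pi^*(x)=\frac1N\sum_{i=1}^N k(x,\xi_i).\tag{1}$$
We write $kf(x)=\int k(x,\xi)f(\xi)\,\mu(d\xi)$. For $q=2$, an orthonormal system $\varphi_1,\dots,\varphi_n$, $n\ge0$, and a fixed $p_0\in\Pi$ define the *projection estimate*
$$\pi^*=p_0+\sum_{j=1}^n\Big[\frac1N\sum_{i=1}^N\varphi_j(\xi_i)r(\xi_i)-(\varphi_j,p_0)\Big]\varphi_j.\tag{2}$$
This is the estimate of ⁽¹⁾ when $p_0$ lies in the span of the $\varphi_j$. Denote by $R_N\le R_N^{\rm lin}\le R_N^{\rm pr}$ the infima of $\sup_{p\in\Pi}\mathbf E\|\pi^*-p\|^2$ over all, linear and projection estimates respectively.

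Throughout, $c,C$ are positive absolute constants, $B$ is the Euclidean unit ball, $g$ is a standard Gaussian vector, and $w(L)=\mathbf E\sup_{\theta\in L}\langle\theta,g\rangle$.

We begin with $q=2$ and the restriction used in ⁽¹⁾:
$$0<a\le p(x)r(x)\le A\qquad(p\in\Pi,\ x\in X).\tag{3}$$
Let $d_n=\inf_{\dim E\le n}\sup_{f\in\Pi-\Pi}\operatorname{dist}(f,E)$ be the Kolmogorov widths of $\Pi-\Pi$. For a bounded convex set $L\subset\mathbb R^m$ with interior, let $\mathcal E_L$ be the ellipsoid of least volume containing it. For an arbitrary convex set $K$ put
$$v(L)=\Big(\frac{\operatorname{vol}\mathcal E_L}{\operatorname{vol}L}\Big)^{1/m},\qquad \omega(K)=\sup v(L),$$
where the supremum is over all such $L$, of all dimensions, that are affine images of $K$. Passing to an affine image does not increase $\omega$.

**Theorem 1a.** *If $q=2$ and (3) holds, then for every $N$*
$$R_N^{\rm pr}\le\min_{n\ge0}\Big(d_n^2+\frac{An}N\Big)\le C\,\frac Aa\,\omega(\Pi)^2R_N.\tag{4}$$

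**Theorem 1b.** *Let $q=2$, let $K$ be convex, and let $1\le\omega_0<\omega(K)$ and $0<\alpha<1$. There are an $N$ and an affine image $\Pi$ of $K$, consisting of densities on a finite set and satisfying (3) with $r\equiv1$ and $A\le2a$, for which*
$$R_N^{\rm lin}/R_N\ge c_\alpha\,\omega_0^{\alpha}.$$
*Here $c_\alpha>0$ depends only on $\alpha$.*

Thus, among classes satisfying (3) with $A\le 2a$, projection estimates are uniformly close to optimal on the images of $K$ exactly when $\omega(K)<\infty$. When this fails, other linear estimates do not help.

*Proof of Theorem 1a.* Each coefficient in (2) has variance at most $A/N$, which gives the first inequality. For the second, write $\omega=\omega(\Pi)$. We show that
$$R_N\ge c\,\omega^{-2}\min(d_{m-1}^2,\ am/N)\qquad(m\ge1).\tag{5}$$

Assume $d_{m-1}>0$. The set $\Pi$ is bounded, since $\|p\|^2\le A$. As in Auerbach's construction of a basis, choose $f_1,\dots,f_m\in\Pi-\Pi$ spanning a parallelepiped whose volume is at least half the supremum of such volumes. Let $F$ be their span, let $F_i$ be the span with $f_i$ omitted, and put $\rho=2\min_i\operatorname{dist}(f_i,F_i)$.

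Replacing $f_i$ by any $f\in\Pi-\Pi$ shows that $\operatorname{dist}(f,F_i)\le2\operatorname{dist}(f_i,F_i)$. Hence
$$d_{m-1}\le\rho,\qquad \operatorname{dist}(f,F)\le\rho\quad(f\in\Pi-\Pi).\tag{6}$$
The basis $f_i^*$ of $F$ dual to $f_i$ satisfies $\|f_i^*\|=1/\operatorname{dist}(f_i,F_i)\le2/\rho$.

Let $L$ be the orthogonal projection of $\Pi$ on $F$, and write $\mathcal E_L=z+QB$ with $Q$ positive definite. Since $f_i\in L-L$, we have $\|Q^{-1}f_i\|\le2$. Therefore
$$\operatorname{tr}Q^{-1}=\sum_i(Q^{-1}f_i,f_i^*)\le4m/\rho,$$
and the arithmetic–geometric mean inequality gives $\det(I+\rho Q^{-1})\le5^m$. As $QB+\rho B\subset2(Q+\rho I)B$, it follows that
$$\operatorname{vol}(L+\rho B)\le10^m\operatorname{vol}\mathcal E_L\le(10\omega)^m\operatorname{vol}L.$$

The function $u\mapsto\operatorname{vol}(L\cap(u+\rho B))$ vanishes outside $L+\rho B$ and has integral $\operatorname{vol}L\cdot\operatorname{vol}(\rho B)$. So for some $u$ it is at least $(10\omega)^{-m}\operatorname{vol}(\rho B)$. Put $\varepsilon=\rho/(10e^4\omega)$. A maximal $\varepsilon$-separated subset of $L\cap(u+\rho B)$ then has at least $e^{4m}$ points. Choose a preimage in $\Pi$ of each. By (6), the mutual distances of these densities lie between $\varepsilon$ and $3\rho$.

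Contract this family towards one of its members by the factor $t=\min(1,\sqrt{am/N}/(3\rho))$. It remains in $\Pi$. By (3), the Kullback–Leibler divergence between $p,p'\in\Pi$ is at most $\|p-p'\|^2/a$. Within the contracted family, the divergences for $N$ observations are therefore at most $m$. By Fano's inequality, every rule for identifying the density errs with probability at least $1-(m+\log2)/(4m)\ge1/2$. Hence $R_N\ge(t\varepsilon)^2/8$, which proves (5).

Finally, let $n\ge0$ be the least integer with $d_n^2\le a(n+1)/N$. If $n=0$, apply (5) with $m=1$. Otherwise (5) with $m=n$ gives $R_N\ge c\omega^{-2}an/N$, while $d_n^2+An/N\le3An/N$. ∎

Both converse theorems rest on the following construction. Its nonlinear estimate is ordinary least squares, with the usual bound by a Gaussian supremum.

**Lemma 1.** *Let $1\le q\le2$, and let $L\subset\mathbb R^m$ be bounded, convex and not a point. Let $\sigma_i>0$, and put $|\theta|_\sigma^2=\sum\theta_i^2/\sigma_i$ and*
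$$W=\max_{\theta\in\bar L}\mathbf E\max_{\theta'\in\bar L}\big\{2\langle\theta'-\theta,g\rangle-|\theta'-\theta|_\sigma^2\big\}.$$
*Let $Z$ be a random vector with finitely many values in $\bar L-\bar L$ and $\mathbf EZZ^{\top}\preceq\operatorname{diag}(\sigma_i^2)$. Then for all large $N$ some affine image $\Pi$ of $L$, consisting of densities $p\le2$ on a finite set, satisfies with $r\equiv1$*
$$R_N^{\rm lin}/R_N\ge2^{-11}\,\mathbf E|Z|_\sigma^2/W.$$
*If the $\sigma_i$ are equal, (3) holds with $A\le2a$.*

*Proof.* Translate $L$ so that $0\in L$. Let $X=\{1,2\}\times\{-1,1\}^m$, with $\mu$ giving mass $2^{-m}$ to each point. Put $\delta=\sigma_{\min}/(2\sigma_{\max})$ and $\kappa=(2N\sigma_{\max})^{-1/2}$, and define
$$p_\theta(1,\epsilon)=\delta+\sqrt{\frac\delta N}\sum_i\frac{\epsilon_i\theta_i}{\sigma_i},\qquad p_\theta(2,\epsilon)=1-\delta+\kappa\sum_i\frac{\epsilon_i\theta_i}{\sqrt{\sigma_i}}.$$
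For large $N$ we have $3/4\le p_\theta/p_0\le5/4$ for all $\theta\in\bar L$. This gives the stated bounds on the densities, and also $R_N>0$. The difference $f_\theta=p_\theta-p_0$ is linear in $\theta$. Khinchin's inequality and direct computation give
$$\frac\kappa2|\theta|_\sigma\le\|f_\theta\|\le2\kappa|\theta|_\sigma,\qquad N\int\frac{f_\theta^2}{p_0}\,d\mu\le2\sum_i\frac{\theta_i^2}{\sigma_i^2}.\tag{7}$$

Let $Y_i$ be $\sigma_i(\delta N)^{-1/2}$ times the sum of the signs $\epsilon_i$ over the observations of the form $(1,\epsilon)$. The vector $\zeta$ with coordinates $(Y_i-\theta_i)/\sigma_i$ has mean zero and covariance $I+O(1/N)$. By the central limit theorem it converges in law to $g$ along every sequence of parameters in $\bar L$.

Let $\hat\theta$ be the point of $\bar L$ nearest to $Y$ in the norm $|\cdot|_\sigma$. Convexity gives
$$|\hat\theta-\theta|_\sigma^2\le\langle\hat\theta-\theta,\zeta\rangle,\tag{8}$$
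and so $|\hat\theta-\theta|_\sigma^2\le\max_{\theta'}\{2\langle\theta'-\theta,\zeta\rangle-|\theta'-\theta|_\sigma^2\}$. This maximum is continuous in $(\theta,\zeta)$ and grows at most linearly in $\zeta$. By compactness and uniform integrability, its expectation is at most $2W$ for all $\theta$ once $N$ is large. The estimate $p_{\hat\theta}$ and (7) now give $R_N\le8\kappa^2W$.

Next consider a linear estimate (1) with maximal risk $\varrho^2$. Its bias has norm at most $\varrho$. Subtracting the biases at two parameters gives $\|f_Z-kf_Z\|\le2\varrho$.

Let $u(x)^2$ be the variance of $\pi^*(x)$ under $p_0$. Since $\int f_\theta\,d\mu=0$, the Cauchy–Schwarz inequality and (7) give $(kf_\theta(x))^2\le2u(x)^2\sum\theta_i^2/\sigma_i^2$ for all $\theta\in\mathbb R^m$. Thus the coefficients $l_i$ of the linear form $\theta\mapsto kf_\theta(x)$ satisfy $\sum l_i^2\sigma_i^2\le2u(x)^2$, and $\mathbf E(kf_Z(x))^2\le2u(x)^2$. As $q\le2$, Minkowski's integral inequality yields $(\mathbf E\|kf_Z\|^2)^{1/2}\le\sqrt2\|u\|$.

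When $1/N$ is smaller than the $p_0$-probability of each point, the fourth central moment of $\pi^*(x)$ under $p_0$ is at most $4u(x)^4$, whatever the kernel. By Hölder's inequality its first absolute central moment is at least $u(x)/2$. Hence
$$\|u\|\le2\big(\mathbf E_0\|\pi^*-\mathbf E_0\pi^*\|^q\big)^{1/q}\le4\varrho.$$
Altogether $(\mathbf E\|f_Z\|^2)^{1/2}\le8\varrho$, and (7) gives
$$R_N^{\rm lin}\ge2^{-8}\kappa^2\,\mathbf E|Z|_\sigma^2.\tag{9}$$
Dividing the two bounds proves the lemma. ∎

*Proof of Theorem 1b.* We use Pisier's theorem on regular ellipsoids (⁽⁷⁾, Chapter 7). For every symmetric convex body $D\subset\mathbb R^m$ there is an ellipsoid $\mathcal E$ such that, for all $t\ge1$, each of $D,\mathcal E$ is covered by at most $\exp(C_\alpha mt^{-2\alpha})$ translates of $t$ times the other. Below, $C_\alpha$ may change from line to line.

Take a finite-dimensional image $L_0$ of $K$ with $v(L_0)>\omega_0$. By John's theorem $\omega(L_0)<\infty$. Choose an image $L\subset\mathbb R^m$ of $L_0$ with $v=v(L)>\max(\omega_0,\omega(L_0)/2)$. Then $m\ge2$ and $\omega(L)\le2v$. Normalize so that $\mathcal E_L=B$. John's theorem provides a random vector $U$ with finitely many values in $\bar L$ such that $\mathbf EU=0$ and $\mathbf EUU^\top=I/m$.

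Apply Pisier's theorem to $D=\bar L-\bar L$, and let $b_1\le\dots\le b_m$ be the semiaxes of $\mathcal E$. The Rogers–Shephard inequality $\operatorname{vol}D\le4^m\operatorname{vol}L$ gives
$$b_1\cdots b_m\le(C_\alpha/v)^m.$$

Let $P$ be the orthogonal projection on the first $n=\lceil m/2\rceil$ axes. If $z+QB$ is an ellipsoid containing $PL$, then
$$1\ge\mathbf E|Q^{-1}(PU-z)|^2\ge(n/m)(\det Q)^{-2/n}.$$
Since $v(PL)\le2v$, the volume of $PL$ is at least $(3v)^{-n}$ times that of the unit ball of $\mathbb R^n$. On the other hand, $PL$ is covered by $e^{C_\alpha m}$ translates of $P\mathcal E$. Thus $b_1\cdots b_n\ge e^{-C_\alpha m}(3v)^{-n}$. Dividing the two products and using $m-n\ge m/3$, we obtain $b_n\le b:=C_\alpha/v$.

The logarithm of the $\varepsilon$-covering number of $PL$ is therefore at most $C_\alpha m(b/\varepsilon)^{2\alpha}$ for $\varepsilon\ge b$, and at most $C_\alpha m+m\log(3b/\varepsilon)$ for $\varepsilon<b$. Since $PL\subset B$ and $\alpha<1$, Dudley's entropy integral gives $w(PL)\le C_\alpha\sqrt m\,v^{-\alpha}$.

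Apply Lemma 1 to $PL$ with $Z=PU$ and $\sigma_i=m^{-1/2}$. Here $\mathbf E|Z|_\sigma^2\ge\sqrt m/2$ and $W\le2w(PL)$, and the theorem follows. ∎

The quantity $\omega$ is familiar in Banach space theory. The closed finite-dimensional images of the unit ball of a Banach space are the polars of the unit balls of finite-dimensional subspaces of its dual. By the Santaló and Bourgain–Milman inequalities ⁽⁸⁾, $\omega$ is then equivalent to the supremum of the usual volume ratios of these subspaces. That supremum is bounded in terms of the cotype 2 constant of the dual ⁽⁸⁾. It is finite exactly when the dual has weak cotype 2 (⁽⁹⁾; ⁽⁷⁾, Chapter 10). Theorems 1a and 1b therefore give the following.

**Corollary 1.** *Let $q=2$ and let $K$ be the unit ball of a Banach space. The ratio $R_N^{\rm pr}/R_N$ is bounded over all $N$ and all images of $K$ satisfying (3) with $A\le2a$ if and only if the dual space has weak cotype 2.*

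**Corollary 2.** *Let $q=2$, let (3) hold, and let $2\le t\le\infty$. Suppose $\Pi$ is an affine image of the unit ball of $L_t$, of its nonnegative part, or of the unit ball of the Schatten class $S_t$. Then*
$$R_N\asymp R_N^{\rm pr}\asymp\min_n(d_n^2+An/N),$$
*with constants depending only on $A/a$.*

Indeed, the duals have uniformly bounded cotype 2 constants; for Schatten classes see ⁽¹⁰⁾. For the nonnegative part $K$, the set $K-K$ lies between the ball and twice the ball, and $\omega(K)\le4\omega(K-K)$ by the Rogers–Shephard inequality. No diagonality or smoothness of the affine map is required.

Let $\|\cdot\|_K$ be the gauge of $K-K$ on its linear span. Its *type 2 constant* $T(K)$ is the least $T$ such that
$$\mathbf E\Big\|\sum g_jy_j\Big\|_K^2\le T^2\sum\|y_j\|_K^2$$
for all finite sequences $y_j$. It too does not increase under affine maps.

**Corollary 3.** *Suppose $\theta+\sigma g$ is observed, where $\theta$ lies in a bounded convex set $K\subset\mathbb R^d$ and the loss is squared Euclidean distance. Orthogonal projection on a suitable affine subspace has maximal risk at most $C\omega(K)^2$ times the minimax risk. If $K=-K$, the subspace may be taken linear and the factor is at most $CT(K)^2$.*

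The proof of Theorem 1a used the sampling model only through the bounds on variances and divergences. These hold here with $a=A=1$ and $N=\sigma^{-2}$. It remains to see that $\omega(K)\le T(K)$ for symmetric $K$. Let $L\subset\mathbb R^m$ be an image with $\mathcal E_L=B$, and let $|\cdot|_L$ be the gauge of $L$. John's decomposition gives $\mathbf E|g|_L^2\le mT(K)^2$. For $u$ uniform on the sphere, Jensen's inequality then gives $\operatorname{vol}L/\operatorname{vol}B=\mathbf E|u|_L^{-m}\ge T(K)^{-m}$.

We now give up (3), which ⁽¹⁾ already found too restrictive on the whole line, and allow any $q\in[1,2]$. Define the asymmetry $s(K)$ as the infimum of the numbers $s>0$ for which $K$ contains a translate of $(K-K)/s$. A centrally symmetric set has $s(K)\le2$.

Given $p_0\in\Pi$, functions $f_1,\dots,f_m\in\Pi-\Pi$ and probability weights $\lambda_j$, put
$$\psi(x)=\big(\sqrt{\lambda_j}\,f_j(x)\big)_{j\le m},\qquad J=\int\frac{\psi\psi^\top}{p_0}\,d\mu,\qquad \beta(x)^2=\psi(x)^\top(I+NJ)^{-1}\psi(x).\tag{10}$$
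Let $V_N$ be the supremum of $\|\beta\|^2$ over all such finite systems.

**Theorem 2a.** *Let $1\le q\le2$, let the weight $r$ be arbitrary, and suppose $p_0+(\Pi-\Pi)/s\subset\Pi$. Then for every $N$*
$$\frac{V_N}{2^{13}s^2T(\Pi)^2}\le R_N\le R_N^{\rm lin}\le(1+s)V_N.$$

**Theorem 2b.** *Fix $q\in[1,2]$. Let $K$ be the unit ball of a normed space, or a compact convex subset of a Hausdorff locally convex space. Suppose that $R_N^{\rm lin}\le MR_N$, with $r\equiv1$, for every $N$ and every affine image of $K$ consisting of densities $p\le2$ on a finite set. Then $T(K)$ and $s(K)$ are bounded by numbers depending only on $M$.*

For such $K$, therefore, linear estimates are uniformly close to optimal on all images exactly when $T(K)$ and $s(K)$ are both finite. The condition is the same for every $q\in[1,2]$; the case $q=1$, $r\equiv1$ is total variation.

Theorem 2a is a statistical counterpart of Maurey's extension theorem ⁽¹¹⁾. The idea of comparing the linear risk with a Gaussian prior goes back to Pinsker ⁽¹²⁾ and is also the basis of ⁽⁴⁾.

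*Proof of Theorem 2a.* Since $p_0\pm f/s\ge0$, every $f\in\Pi-\Pi$ satisfies $|f|\le sp_0$. We may thus work on $\{p_0>0\}$. Let $P_0=p_0\mu$ and $|k(x)|_0^2=\int k(x,\xi)^2P_0(d\xi)$.

Consider the kernels with $|k(x)|_0\le s\sqrt N\,p_0(x)$. The functions $k(x,\xi)/p_0(x)$ form a convex, weakly compact subset of $L_2(P_0\otimes P_0)$. For a finitely supported probability measure $\lambda$ on $\Pi-\Pi$, with masses $\lambda_j$ at $f_j$, set
$$\Phi(k,\lambda)=\int\Big[\sum_j\lambda_j\big(f_j(x)-kf_j(x)\big)^2+\frac{|k(x)|_0^2}N\Big]^{q/2}r\,d\mu.$$
The integrand is dominated by a constant multiple of $p_0^qr$. So $\Phi$ is finite and norm continuous in $k$. It is convex in $k$ because $q\ge1$, and hence weakly lower semicontinuous. It is concave in $\lambda$ because $q\le2$.

For fixed $\lambda$ the bracket is minimized at every $x$ by
$$k(x,\xi)=N\psi(x)^\top(I+NJ)^{-1}\psi(\xi)/p_0(\xi),$$
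and its minimum is $\beta(x)^2$. This kernel is admissible, since $\beta^2\le|\psi|^2\le s^2p_0^2$. By the minimax theorem ⁽¹³⁾, a single admissible $k$ has $\Phi(k,\lambda)\le V_N^{q/2}$ for all $\lambda$.

With this $k$, use the linear estimate $\pi^*=p_0-kp_0+N^{-1}\sum_i k(\cdot,\xi_i)$. At $p=p_0+f$ its bias is $kf-f$, and its variance at $x$ is at most $(1+s)|k(x)|_0^2/N$. Take $\lambda$ concentrated at $f$. Minkowski's integral inequality gives $\mathbf E\|\pi^*-p\|^2\le(1+s)V_N$.

For the lower bound, assume $T=T(\Pi)<\infty$ and fix a system (10). Put $\tau=1/(\sqrt{32}\,sT)\le1$ and
$$p_y=p_0+\tau\langle y,\psi\rangle,\qquad \Omega=\{y\in\mathbb R^m:\ \tau\|\langle y,\psi\rangle\|_\Pi<1/(2s)\}.$$
For $y\in\Omega$ we have $p_y\in\Pi$ and $p_y\ge p_0/2$. The type inequality and Markov's inequality give $\mathbf P(g\notin\Omega)\le1/8$. Take as prior the law of $g$ conditioned on $\Omega$, and let $G(y,\xi_1,\dots,\xi_N)$ be the joint density of parameter and sample.

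Fix $x$. Choose $h\in\mathbb R^m$ with $h^\top(I+NJ)h\le1/4$ and $\langle h,\psi(x)\rangle=\beta(x)/2$. By Pinsker's inequality, the laws of $g$ and $g+h$ are at total variation distance at most $1/4$. Hence the minimum of the prior density and its shift by $h$ has integral at least $1-1/4-2/8=1/2$.

If $y$ and $y+h$ both lie in $\Omega$, the divergence between the two laws of the sample is at most $2N\tau^2h^\top Jh\le1/2$. The minimum of their densities therefore also has integral at least $1/2$. Consequently
$$\int\min\{G(y,\cdot),G(y+h,\cdot)\}\ge1/4.$$

For any estimate, write the Bayes mean of $|\pi^*(x)-p_y(x)|$ twice, the second time after the substitution $y\mapsto y+h$, and add. The triangle inequality gives
$$2\,\mathbf E|\pi^*(x)-p_y(x)|\ge\tfrac14\tau\langle h,\psi(x)\rangle=\tau\beta(x)/8.$$
Integrating in $x$ and using Jensen's inequality, we get $\mathbf E\|\pi^*-p_y\|^2\ge\tau^2\|\beta\|^2/256$. This is the required bound. ∎

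For the converse we let some of the $\sigma_i$ in Lemma 1 tend to zero.

**Lemma 2.** *Under the hypothesis of Theorem 2b, let $L\subset\mathbb R^m\times\mathbb R^n$ be a bounded affine image of $K$, and let $L_\eta=\{\theta:(\theta,\eta)\in\bar L\}$. If $Z$ takes finitely many values and $(Z,0)\in L-L$, then*
$$\operatorname{tr}\,(\mathbf EZZ^\top)^{1/2}\le2^{12}M\sup_{\eta:\,L_\eta\ne\emptyset} w(L_\eta).$$

*Proof.* Rotate $\mathbb R^m$ to make $\mathbf EZZ^\top$ diagonal. Let $\sigma_i$ be the square root of its $i$-th entry when that entry is positive, and $1$ otherwise. Give the last $n$ coordinates $\sigma_i=\varepsilon$. Then $\mathbf E|(Z,0)|_\sigma^2$ is the trace in question, and $W$ is at most the maximum over $(\theta,\eta)\in\bar L$ of
$$\mathbf E\max_{(\theta',\eta')\in\bar L}\big\{2\langle(\theta'-\theta,\eta'-\eta),g\rangle-|\eta'-\eta|^2/\varepsilon\big\}.$$
These functions are continuous on the compact set $\bar L$ and decrease to $2w(L_\eta)$ as $\varepsilon\downarrow0$. Their maxima therefore converge to $2\sup_\eta w(L_\eta)$. Apply Lemma 1. ∎

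*Proof of Theorem 2b.* We first bound the type constant. Let $E$ be a finite-dimensional subspace of the span of $K-K$, with norm $\|\cdot\|_K$. We claim that
$$\Big(\sum_i\|\ell_i\|_{E^*}^2\Big)^{1/2}\le2^{14}M\;\mathbf E\Big\|\sum_i g_i\ell_i\Big\|_{E^*}\qquad(\ell_1,\dots,\ell_m\in E^*).\tag{11}$$

Put $\ell=(\ell_1,\dots,\ell_m)$, and choose $y_i\in E\cap(K-K)$ with $\ell_i(y_i)\ge\|\ell_i\|_{E^*}/2$. Let $Z=\ell(y_i)$ with probability $\lambda_i$ proportional to $\|\ell_i\|_{E^*}^2$. Then $\operatorname{tr}(\mathbf EZZ^\top)^{1/2}$ is the nuclear norm of the matrix with columns $\sqrt{\lambda_i}\,\ell(y_i)$. This is at least the trace of that matrix, and so at least half the left side of (11).

Translate $K$ so that $0\in K$. By the Hahn–Banach theorem there is a linear map $S$ from the span of $K-K$ to some $\ell_\infty^n$, of norm at most $1$, with $|Sy|_\infty\ge\|y\|_K/2$ on $E$. Let $P$ be any linear projection of $\mathbb R^n$ on $SE$, and let $L$ be the image of $K$ under
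$$y\mapsto\big(\ell((S|_E)^{-1}PSy),\ (I-P)Sy\big).$$
Then $(Z,0)\in L-L$. The difference of two points of one section $L_\eta$ comes from a vector of $SE$ with sup norm at most $1$. It therefore equals $\ell(y)$ for some $y\in E$ with $\|y\|_K\le2$. Hence $w(L_\eta)\le2\,\mathbf E\|\sum g_i\ell_i\|_{E^*}$, and Lemma 2 gives (11).

For the coordinate functionals of $\ell_1^n$, the left side of (11) is $\sqrt n$, while the expectation on the right is at most $\sqrt{2\log2n}$. So for some $n$ depending only on $M$, no subspace $E$ is 2-isomorphic to $\ell_1^n$. Pisier's $K$-convexity theorem (⁽¹⁴⁾; ⁽⁷⁾, Chapter 2) then provides a constant $C_n$, depending only on $n$, such that in every $E$
$$\Big(\mathbf E\Big\|\sum g_iy_i\Big\|_K^2\Big)^{1/2}\le C_n\sup\Big\{\sum\ell_i(y_i):\ \mathbf E\Big\|\sum g_i\ell_i\Big\|_{E^*}^2\le1\Big\}.$$
With (11) and the Cauchy–Schwarz inequality, this gives $T(K)\le2^{14}C_nM$.

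It remains to bound $s(K)$ for compact $K$. Let $L$ be a finite-dimensional convex body that is an affine image of $K$. It satisfies the hypothesis with the same $M$. We shall choose an integer $n$ and then an integer $m$, both depending only on $M$, and show that $s(L)\ge m$ is impossible.

Let $\mathcal F$ be the compact set of affine functions with minimum $0$ and maximum $1$ on $L$. Then $1/s(L)=\max_{z\in L}\min_{f\in\mathcal F}f(z)$. If $s(L)\ge m$, the minimax theorem gives a probability measure on $\mathcal F$ under which $\mathbf Ef(z)\le1/m$ for every $z\in L$. Draw $f_1,\dots,f_m$ independently from it, write $f_j'$ for their linear parts, and put
$$H=\max_{z\in L}\sum_jf_j(z),\qquad \rho(\epsilon)=\max_{y\in L-L}\sum_j\epsilon_jf_j'(y),$$
where the $\epsilon_j$ are independent random signs. Symmetrization gives $\mathbf EH\le1+\mathbf E\rho$. Since always $\mathbf E_\epsilon\rho\ge1$, we can fix the $f_j$ so that $H\le2\,\mathbf E_\epsilon\rho$.

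Because $0\le f_j\le1$ on $L$,
$$|f_j'(y)|\le1,\qquad\sum_j|f_j'(y)|\le2H\qquad(y\in L-L).\tag{12}$$
In particular $\rho\le2H$, and so $\mathbf P(\rho\ge H/4)\ge1/8$. Also, (11) for $L$ and the functionals $f_j'$ gives $\sqrt m\le CMH\sqrt{\log2m}$. Thus $H$ is as large as we please once $m$ is large in terms of $M$.

Take independent sign vectors $\epsilon^1,\dots,\epsilon^n$. Let $y_k\in L-L$, depending only on $\epsilon^k$, attain $\rho_k=\rho(\epsilon^k)$. Write $e(j)=(\epsilon_j^1,\dots,\epsilon_j^n)$. For $e\in\{-1,1\}^n$ define $\Delta_{ek}$ by
$$\sum_{j:\,e(j)=e}f_j'(y_k)=2^{-n}\Big(\sum_jf_j'(y_k)+e_k\rho_k\Big)+\Delta_{ek}.\tag{13}$$
Given $\epsilon^k$, the term $\Delta_{ek}$ has mean zero, and by (12) it has variance at most $2H$. Hence $\sum_{e,k}|\Delta_{ek}|>H/16$ has probability at most $16n2^n\sqrt{2/H}$. For large $m$ this is below $8^{-n}$. We can therefore fix the signs so that
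$$\rho_k\ge H/4\quad(k\le n),\qquad\sum_{e,k}|\Delta_{ek}|\le H/16.$$

Put $Uh=\sum h_ky_k$ and fix $z\in L$. Let $D\ni0$ be any compact convex subset of $\{h:z+Uh\in L\}$. Put $b=2^{-n}\sum_e\max_{h\in D}\langle e,h\rangle$, and note that $|h_k|\le2b$ on $D$. Let $h(e)$ minimize $\sum_ke_k\rho_kh_k$ over $D$, and let $\bar h\in D$ be the average of the $h(e)$. Nonnegativity of the $f_j$, formula (13) and the contraction principle for random signs give
$$\begin{aligned}0&\le\sum_jf_j\big(z+Uh(e(j))\big)\\&=\sum_jf_j(z+U\bar h)+2^{-n}\sum_{e,k}e_k\rho_kh_k(e)+\sum_{e,k}\Delta_{ek}h_k(e)\\&\le H-Hb/4+Hb/8.\end{aligned}$$
So $b\le8$ for every such $D$. It follows that the $y_k$ are linearly independent. By the contraction principle again, every section $\{h:z+Uh\in L\}$ has Gaussian width at most $8\,\mathbf E\max_k|g_k|\le8\sqrt{2\log2n}$.

Complete the $y_k$ to a basis. Apply Lemma 2 in these coordinates, with $Z$ uniform on the first $n$ basis vectors. It gives $\sqrt n\le CM\sqrt{\log2n}$, which is false for $n$ large in terms of $M$. Hence $s(L)<m$.

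Consequently, for any finite family of continuous linear functionals $\ell$, some $z\in K$ satisfies
$$\ell(z)-\min_K\ell\ge\big(\max_K\ell-\min_K\ell\big)/m$$
for each of them. By compactness one $z$ serves for all $\ell$. The separation theorem then gives $z+(K-K)/m\subset K$. ∎

The two criteria are different. The unit ball of $L_\infty[0,1]$ has $T=\infty$. The nonnegative part of the unit ball of $\ell_2$ is weakly compact and has $s=\infty$. Both are covered by Corollary 2. On their images, projection is close to optimal under (3), but linear estimates can lose an arbitrarily large factor once the lower bound in (3) is removed.

The exponent 2 on $\omega$ in Theorem 1a, and on $T$ in Theorem 2a, cannot be lowered. Let $B_1^m$ be the unit ball of $\ell_1^m$ and let $L=B_1^m+t^{-1}B$ with $t\ge1$. Then $s(L)=2$ and $\omega(L)\le T(L)\le2t$. Use the construction of Lemma 1 with $\sigma_i=m^{-1/2}$ and $Z$ a random basis vector. By (9), $R_N^{\rm lin}\ge c\kappa^2\sqrt m$.

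Now project $Y$ on $B_1^m$ instead of $L$. Write $\theta=\theta_0+\theta_1$ with $\theta_0\in B_1^m$ and $|\theta_1|\le1/t$. The projections of $Y$ and $Y-\theta_1$ differ by at most $1/t$, and (8) applies to the latter as an estimate of $\theta_0$. For large $N$ this gives $R_N\le C\kappa^2(\sqrt m/t^2+\sqrt{\log2m})$. For large $m$ the ratio of the risks is at least $ct^2$.

The converse bounds do not match these orders: Theorem 1b gives only exponents below 1, and we have not made the dependence on $M$ in Theorem 2b explicit. Nothing is asserted for $q>2$, where linear estimates are known to lose a power of $N$ already on Sobolev classes ⁽¹⁵⁾.

## REFERENCES

¹ N. N. Chentsov, *Estimation of an unknown distribution density from observations*, DAN, **147**, No. 1, 45 (1962).

² D. L. Donoho, R. C. Liu, B. MacGibbon, Ann. Statist., **18**, 1416 (1990).

³ A. Javanmard, L. Zhang, *The minimax risk of truncated series estimators for symmetric convex polytopes*, arXiv:1201.2462 (2012).

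⁴ A. Juditsky, A. Nemirovski, Ann. Statist., **46**, 1603 (2018); Math. Stat. Learn., **1**, 171 (2018).

⁵ M. Neykov, *Polynomial-time near-optimal estimation over certain type-2 convex bodies*, arXiv:2512.22714 (2025).

⁶ S. Shrotriya, M. Neykov, *Revisiting Le Cam's equation: exact minimax rates over convex density classes*, arXiv:2210.11436 (2022).

⁷ G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge, 1989.

⁸ J. Bourgain, V. D. Milman, Invent. Math., **88**, 319 (1987).

⁹ V. D. Milman, G. Pisier, Israel J. Math., **54**, 139 (1986).

¹⁰ N. Tomczak-Jaegermann, Studia Math., **50**, 163 (1974).

¹¹ B. Maurey, C. R. Acad. Sci. Paris, Sér. A, **279**, 329 (1974).

¹² M. S. Pinsker, Problems Inform. Transmission, **16**, 120 (1980).

¹³ K. Fan, Proc. Nat. Acad. Sci. USA, **39**, 42 (1953).

¹⁴ G. Pisier, Ann. of Math., **115**, 375 (1982).

¹⁵ D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, D. Picard, Ann. Statist., **24**, 508 (1996).
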